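# Modal Truth Tables beyond the Cube: Seventeen Logics above S4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leme, Olarte, Pimentel and Coniglio decide the logics of the modal cube by non-deterministic truth tables from which unsupported rows are deleted. We ask which other normal modal logics can be decided in this way. We allow any finite number of truth values, but require that each value be characterized by a formula in one variable and that rows be compared in pairs, column by column. For tables of this kind we give a complete answer above S4: exactly seventeen consistent normal extensions of S4 have one. Every logic with a table has Craig interpolation, but nineteen extensions of S4 have interpolation and no table. We also construct tables for all logics axiomatized by formulas $\Diamond^a\Box p\to\Box^b p$, with or without seriality, and for a Kripke incomplete logic.

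**Keywords:** Modal logics · Non-deterministic matrices · Interpolation · Kripke incompleteness

## 1 Introduction

A classical truth table decides a formula by inspecting its subformulas and nothing else. Modal logics resist this treatment, since the truth of $\alpha$ does not determine that of $\Box\alpha$. Adding finitely many truth values does not help: Dugundji [5] showed that none of Lewis' systems has a finite characteristic matrix.

Kearns [10] kept the set of values finite by giving up determinism. He used what are now called *Nmatrices* [2], and recovered necessitation through an infinite hierarchy of valuations. His semantics was extended to further systems in [4,18]. Grätz [8] then obtained decision procedures for KT and S4: write down all the rows that the Nmatrix allows, and repeatedly delete those that lack a supporting row. A related treatment of K and KT is in [13], and provers based on such procedures are in [14].

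Leme, Olarte, Pimentel and Coniglio [15] carried this method to the fifteen logics of the modal cube. Their construction is driven by a *modal characterization* of the values. Each of their eight values stands for a formula, such as $\Box\alpha\wedge\alpha\wedge\Diamond\alpha$, and both the Nmatrix and the conditions on supporting rows are read off from these formulas.

Nothing in this recipe depends on the number eight. So we ask: *if any finite set of modally characterized values may be used, which logics does the method decide?* We say that these logics *have a table* (Definition 2). To our knowledge, the question has not been considered before. Our results concern three aspects of it.

**Horn axioms.** The axioms $\mathsf t,\mathsf b,\mathsf 4,\mathsf 5$ can all be written in the form $\Diamond^a\Box p\to\Box^bp$. Every set of axioms of this form, with or without $\mathsf d$, gives a logic with a table (Theorem 3). Thus the cube belongs to an infinite family to which the method applies.

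**Classification above S4.** S4 has continuum many consistent normal extensions, and our main result is that exactly seventeen of them have a table (Theorem 5). They include Grz, S4.1, S4.2 and S4.4, but not S4.3. We first show that a table yields Craig interpolation (Theorem 2), which leaves the 36 logics of Maksimova's list [7]. We then give tables for seventeen of these and exclude the other nineteen by four obstructions.

**Tables without frames.** The authors of [15] reconcile their semantics with Kripke's by showing that surviving rows can be arranged into frames for the logic. This is not a general feature of the method: some Kripke incomplete logic has a table (Theorem 6).

Several of our tools have precedents. Deleting rows is a form of Pratt's elimination [19]. Our bases (Definition 3) are a restricted kind of Kracht's reduction functions [11], which he also used to prove interpolation, and they are close to Takano's modified subformula property [23]. Interpolation serves as an obstruction to well-behaved sequent calculi in [1]. The logics of Theorems 3 and 5 are not new, and we claim no novelty for their decidability or interpolation. Our contribution is to determine which logics have tables.

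## 2 Preliminaries

Formulas are given by $\alpha::=p\mid\bot\mid\alpha\to\alpha\mid\Box\alpha$. We put $\neg\alpha=\alpha\to\bot$, $\alpha\wedge\beta=\neg(\alpha\to\neg\beta)$ and $\Diamond\alpha=\neg\Box\neg\alpha$, and define the other connectives as usual. A *logic* is a consistent normal modal logic. For finite $\Delta$, we write $\Delta\vdash_L\alpha$ if $\bigwedge\Delta\to\alpha\in L$. The letter $\Lambda$ denotes a finite non-empty set of formulas closed under subformulas, and $\mathrm{Sub}(\Delta)$ is the closure of $\Delta$ under subformulas. A formula is *unary* if it contains no variable other than $p$.

*Frame* and *model* mean Kripke frame and Kripke model, and $R[x]$ is the set of successors of $x$. A formula *holds* in a model if it is true at every point. An *$L$-frame* is a frame validating $L$.

**Definition 1 (Table).** A *table* consists of:

- a finite Nmatrix, that is, a finite set $\mathcal V$ of values, a non-empty proper subset $\mathcal D$ of designated values, and multifunctions $\tilde\bot\subseteq\mathcal V$, $\tilde\Box:\mathcal V\to\wp(\mathcal V)$ and $\tilde\to:\mathcal V^2\to\wp(\mathcal V)$;
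- a binary relation $\Rightarrow$ on $\mathcal V$, the *relational condition*;
- a set of *dependencies* $\iota\rightsquigarrow X$, where $\iota\in\mathcal V$ and $X\subseteq\mathcal V$.

A *row* on $\Lambda$ is a function $v:\Lambda\to\mathcal V$ that respects the multifunctions. We write $vRw$ if $v(\beta)\Rightarrow w(\beta)$ for all $\beta\in\Lambda$. A set $\Pi$ of rows is *self-supporting* if, whenever $v\in\Pi$ and $v(\beta)\rightsquigarrow X$, some $w\in\Pi$ has $vRw$ and $w(\beta)\in X$. A row *survives* if it belongs to a self-supporting set.

The survivors form the largest self-supporting set. Deleting unsupported rows computes it in time $2^{O(|\Lambda|)}$.

**Definition 2 (Table for a logic).** A *modal characterization* of a table in $L$ assigns a unary formula $\iota(p)$ to each value $\iota$. Writing $X(p)$ for $\bigvee_{\iota\in X}\iota(p)$, we require that $L$ contain:

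- (C1) $\mathcal V(p)$, $\ \mathcal D(p)\leftrightarrow p$, and $\neg(\iota(p)\wedge\kappa(p))$ for $\iota\ne\kappa$;
- (C2) $\tilde\bot(\bot)$, $\ \iota(p)\to(\tilde\Box\iota)(\Box p)$, and $\iota(p)\wedge\kappa(q)\to(\iota\mathbin{\tilde\to}\kappa)(p\to q)$;
- (C3) $\iota(p)\to\Box\neg\kappa(p)$ whenever $\iota\not\Rightarrow\kappa$;
- (C4) $\iota(p)\to\Diamond X(p)$ whenever $\iota\rightsquigarrow X$.

The logic $L$ *has a table* if some table has a modal characterization in $L$ and, for all finite $\Delta$ and all $\alpha$,

> $\Delta\vdash_L\alpha$ iff every surviving row on $\mathrm{Sub}(\Delta\cup\{\alpha\})$ that designates all of $\Delta$ designates $\alpha$.

**Remark 1.** This is the format of [15, Fig. 1], with arbitrary values and dependencies. For the Euclidean logics, [15] adds a condition on three rows. Theorem 3 shows that it can be avoided by using more values. We permit empty entries in the Nmatrix, which only strengthens the negative results. The tables that we obtain for specific logics have none. The negative results do depend on the modal characterization, and say nothing about values without one.

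## 3 Tables for Modal Logics

We first translate tables into axioms, so that we can work with models instead of rows. We then derive a necessary condition for having a table, and a sufficient one.

### 3.1 About Tables and Their Axioms

**Definition 3 (Basis).** A *local formula* is either a unary formula $\mu(p)$, or a *binary* formula $\chi(p,q)$, meaning a Boolean combination of formulas $\varphi(p)$, $\varphi(q)$, $\varphi(p\to q)$ with $\varphi$ unary. The *$\Lambda$-instances* of these are $\mu(\beta)$ for $\beta\in\Lambda$, and $\chi(\beta,\gamma)$ for $\beta\to\gamma\in\Lambda$. A model is *$\Lambda$-adequate* for a set $\Sigma$ of local formulas if all their $\Lambda$-instances hold in it.

A *basis* for $L$ is a finite set $\Sigma\subseteq L$ of local formulas with the following property. If $\Delta\vdash_L\alpha$ and $\Lambda=\mathrm{Sub}(\Delta\cup\{\alpha\})$, then $\bigwedge\Delta\to\alpha$ holds in every finite $\Lambda$-adequate model.

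**Lemma 1 (Rows from points).** *Fix a table with a modal characterization, and a model that is $\Lambda$-adequate for (C1)–(C4). Each point $x$ determines a surviving row $v_x$ that designates exactly the members of $\Lambda$ true at $x$.*

*Proof.* By (C1), we may let $v_x(\beta)$ be the unique $\iota$ with $x\models\iota(\beta)$, and this value is designated iff $x\models\beta$. By (C2), $v_x$ is a row. By (C3), $xRy$ implies $v_xRv_y$. By (C4), the set of all $v_x$ is self-supporting. ∎

**Theorem 1 (Reduction).** *A logic has a table iff it has a basis. For an extension of S4, it suffices to verify the property of a basis on finite preorders.*

*Proof.* Given a table for $L$, the formulas (C1)–(C4) form a basis by Lemma 1.

Conversely, let $\Sigma$ be a basis. Choose a finite set $\Phi$ of unary formulas, closed under subformulas, that contains $\Box p$, the unary members of $\Sigma$, and the formulas $\varphi$ from which its binary members are built. The values are the sets $\iota\subseteq\Phi$ for which
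$$\iota(p):=\bigwedge_{\varphi\in\iota}\varphi\ \wedge\bigwedge_{\varphi\in\Phi\setminus\iota}\neg\varphi$$
is $L$-consistent. A value is designated iff it contains $p$. The rest of the table is as follows.

- $\tilde\bot=\mathcal V\setminus\mathcal D$. Also, $\tilde\Box\iota=\mathcal D$ if $\Box p\in\iota$, and $\tilde\Box\iota=\mathcal V\setminus\mathcal D$ otherwise.
- $\lambda\in\iota\mathbin{\tilde\to}\kappa$ iff two conditions are met. First, $\lambda\in\mathcal D$ exactly when $\iota\notin\mathcal D$ or $\kappa\in\mathcal D$. Second, every binary member of $\Sigma$ is true when $\varphi(p),\varphi(q),\varphi(p\to q)$ are read as $\varphi\in\iota$, $\varphi\in\kappa$, $\varphi\in\lambda$.
- $\iota\Rightarrow\kappa$ iff $\Box\varphi\in\iota$ implies $\varphi\in\kappa$. If $L\supseteq\mathrm{S4}$, we require instead that $\Box\varphi\in\iota$ imply $\Box\varphi\in\kappa$. This is stronger, and makes $R$ a preorder.
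- For each $\Box\varphi\in\Phi\setminus\iota$ there is a dependency $\iota\rightsquigarrow\{\kappa:\varphi\notin\kappa\}$.

The formulas (C1)–(C4) are theorems by construction. If $\Delta\nvdash_L\alpha$, then Lemma 1, applied to the canonical model, gives a surviving row that designates $\Delta$ and not $\alpha$.

Suppose now that $\Delta\vdash_L\alpha$, and let $\Lambda=\mathrm{Sub}(\Delta\cup\{\alpha\})$. The surviving rows with the relation $R$ form a finite model, in which a variable is true at the rows that designate it. For $\beta\in\Lambda$, consider the statements

- (a) for all $v$: $v\models\beta$ iff $v(\beta)\in\mathcal D$;
- (b) for all $v$ and all $\varphi\in\Phi$: $v\models\varphi(\beta)$ iff $\varphi\in v(\beta)$.

Statement (a) implies (b) by induction on $\varphi$, where the two directions of the $\Box$-step use $\Rightarrow$ and the dependencies. Statement (a) follows by induction on $\beta$, where the step for $\Box\gamma$ uses (b) for $\gamma$ and $\varphi=\Box p$.

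Every value contains the unary members of $\Sigma$, and $\tilde\to$ respects the binary ones. So (b) shows that the model is $\Lambda$-adequate. Hence $\bigwedge\Delta\to\alpha$ holds in it, and (a) finishes the proof. ∎

If $\Sigma$ consists of unary formulas, this table has no empty entry.

To show that $\Sigma$ is a basis, it is enough to show that each point of a finite $\Lambda$-adequate model agrees on $\Lambda$ with a point of a model in which all theorems of $L$ hold. We usually do this by copying. A *$\Lambda$-copy* is a map $f$ from a frame $(U,Q)$ into a model such that, for all $u\in U$ and $\beta\in\Lambda$,
$$f(u)\models\Box\beta\quad\text{iff}\quad f(u')\models\beta\ \text{ for all }u'\in Q[u].$$
If we pull the valuation back along $f$, then $u$ and $f(u)$ agree on $\Lambda$, by induction on formulas.

### 3.2 Interpolation

The next proof adapts Smoryński's method of inseparable pairs [21] to rows.

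**Theorem 2 (Interpolation).** *Every logic with a table has Craig interpolation.*

*Proof.* Let $\alpha_1\vdash_L\alpha_2$ and $\Lambda_i=\mathrm{Sub}(\alpha_i)$. For a row $u$ on $\Lambda_i$, let $\hat u$ be the conjunction of the formulas $\iota(\beta)$ with $\beta\in\Lambda_i$ and $\iota=u(\beta)$. For a set $U$ of rows, let $\hat U=\bigvee_{u\in U}\hat u$.

Call a pair $(u_1,u_2)$ of rows on $\Lambda_1,\Lambda_2$ *separable* if $\hat u_1\vdash_L\theta$ and $\hat u_2\vdash_L\neg\theta$ for some $\theta$ in the variables shared by $\alpha_1$ and $\alpha_2$. If all pairs in $U_1\times U_2$ are separable, then $\bigvee_{u_1}\bigwedge_{u_2}\theta_{u_1u_2}$ separates $\hat U_1$ from $\hat U_2$ in the same sense.

The rows of an inseparable pair agree on every $\beta\in\Lambda_1\cap\Lambda_2$. Otherwise $\iota(\beta)$, with $\iota=u_1(\beta)$, would separate them by (C1). So their union is a row on $\Lambda_1\cup\Lambda_2$. We claim that these unions form a self-supporting set.

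Let $(u_1,u_2)$ be inseparable, and let $u_1(\beta)\rightsquigarrow X$ with $\beta\in\Lambda_1$; the case of $\Lambda_2$ is symmetric. Put
$$U_1=\{w\in R[u_1]:w(\beta)\in X\},\qquad U_2=R[u_2].$$
By (C1)–(C4), $\hat u_1\vdash_L\Diamond\hat U_1$ and $\hat u_2\vdash_L\Box\hat U_2$. If $\theta$ separated $\hat U_1$ from $\hat U_2$, then $\Diamond\theta$ would separate $(u_1,u_2)$. So some pair in $U_1\times U_2$ is inseparable, and its union is the required support.

Finally, let $U_1$ consist of the rows on $\Lambda_1$ that designate $\alpha_1$, and $U_2$ of the rows on $\Lambda_2$ that do not designate $\alpha_2$. An inseparable pair in $U_1\times U_2$ would give a surviving row contradicting $\alpha_1\vdash_L\alpha_2$. So some $\theta$ separates $\hat U_1$ from $\hat U_2$. Since $\alpha_1\vdash_L\hat U_1$ and $\neg\alpha_2\vdash_L\hat U_2$, this $\theta$ is an interpolant. ∎

### 3.3 Horn Axioms

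Let $\mathsf h_{a,b}$ be $\Diamond^a\Box p\to\Box^bp$. The axioms $\mathsf t,\mathsf b,\mathsf 4,\mathsf 5$ are equivalent to $\mathsf h_{0,0},\mathsf h_{1,0},\mathsf h_{0,2},\mathsf h_{1,1}$, and $\mathsf d$ is equivalent to $\Diamond\top$.

**Theorem 3 (Horn axioms).** *For every $H\subseteq\mathbb N^2$, the logic $\mathrm K\oplus\{\mathsf h_{a,b}:(a,b)\in H\}$ and its extension by $\mathsf d$ have tables.*

The proof is in the Appendix. In three of its four cases, finitely many of the axioms form a basis. In the fourth, the logic has only finitely many inequivalent unary formulas, and the basis describes all of them.

## 4 Tables above S4

In a finite preorder, a *cluster* is a class of mutually accessible points. A cluster is *final* if it sees no other cluster, and its points are then called final too. The *height* is the largest number of clusters in a chain. We use six *shapes* of finite rooted preorders.

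| Shape | Condition |
|---|---|
| Int | none |
| KC | one final cluster |
| LP₂ | height at most 2 |
| LV | height at most 2, at most two final clusters |
| LS | height at most 2, one final cluster |
| Cl | height 1 |

Following Maksimova, $\Gamma(S,m,n)$ is the logic of the finite rooted preorders of shape $S$ whose final clusters have at most $m$ points and whose other clusters have at most $n$ points. We call these its *standard frames*. The value $\omega$ imposes no bound.

**Theorem 4 (Maksimova [7, Thm. 3.24 and Ch. 8]; see also [12,20]).** *Every consistent normal extension of S4 with Craig interpolation is one of the following 36 distinct logics:*

- *$\Gamma(S,m,n)$ with $S\in\{\mathrm{Int},\mathrm{KC}\}$ and $m,n\in\{1,2,\omega\}$;*
- *$\Gamma(S,m,n)$ with $S\in\{\mathrm{LP}_2,\mathrm{LV},\mathrm{LS}\}$, $m,n\in\{1,2,\omega\}$ and $\min(m,n)=1$;*
- *$\Gamma(\mathrm{Cl},m,0)$ with $m\in\{1,2,\omega\}$.*

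All 36 do have interpolation. The last six cases were settled by Santschi and Vooijs [20].

**Theorem 5 (Classification).** *A consistent normal extension of S4 has a table iff it is one of the following seventeen logics:*

1. *$\Gamma(S,m,n)$ with $S\in\{\mathrm{Int},\mathrm{KC}\}$ and $m,n\in\{1,\omega\}$;*
2. *$\Gamma(S,m,1)$ with $S\in\{\mathrm{LP}_2,\mathrm{LS}\}$ and $m\in\{1,\omega\}$;*
3. *$\Gamma(\mathrm{LP}_2,1,2)$, $\Gamma(\mathrm{LS},1,2)$ and $\Gamma(\mathrm{Cl},2,0)$;*
4. *$\mathrm{S5}=\Gamma(\mathrm{Cl},\omega,0)$ and $\mathrm{Triv}=\Gamma(\mathrm{Cl},1,0)$.*

The three logics of shape Cl all have tables, and the other 33 candidates are displayed below by $(m,n)$. A tick means that there is a table. A letter names the obstruction in Section 4.2, and a dash marks a logic outside Maksimova's list.

| | (1,1) | (ω,1) | (1,ω) | (ω,ω) | (1,2) | (ω,2) | (2,1) | (2,2) | (2,ω) |
|---|---|---|---|---|---|---|---|---|---|
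| Int | ✓ Grz | ✓ | ✓ S4.1 | ✓ S4 | c | c | b | b | b |
| KC | ✓ Grz.2 | ✓ | ✓ S4.1.2 | ✓ S4.2 | c | c | b | b | b |
| LP₂ | ✓ GW | ✓ | d | – | ✓ | – | b | – | – |
| LS | ✓ GW.2 | ✓ S4.4 | d | – | ✓ | – | b | – | – |
| LV | a | a | a | – | a | – | a | – | – |

### 4.1 From Axioms to Tables

Write $\blacksquare p$ for $\Box\Diamond\Box p$. In a finite preorder, $\blacksquare p$ is true at $x$ iff $p$ is true at all final points above $x$. We use four unary formulas.

| Name | Formula | Valid on finite rooted preorders with |
|---|---|---|
| $\mathsf g$ | $\Diamond\Box p\to\blacksquare p$ | one final cluster |
| $\mathsf m$ | $\Diamond(\Box p\vee\Box\neg p)$ | singleton final clusters |
| $\mathsf z$ | $\blacksquare p\wedge\neg\Box p\to\Diamond(\neg p\wedge\Box(p\to\Box p))$ | singleton non-final clusters |
| $\mathsf w$ | $p\wedge\blacksquare p\to\Box p$ | singleton non-final clusters and height at most 2 |

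To see that $\mathsf z$ is valid as stated, take a maximal successor refuting $p$. It is not final, so it is alone in its cluster, and all its other successors satisfy $\Box p$. The other three claims are immediate.

**Lemma 2.** *The logics in items 1, 2 and 4 of Theorem 5 have tables.*

*Proof.* Theorem 3 covers S5. For Triv, the formula $p\leftrightarrow\Box p$ is a basis, as one sees by copying a single point.

For items 1 and 2, let $\Sigma$ contain $\mathsf g$ if $S\in\{\mathrm{KC},\mathrm{LS}\}$, and $\mathsf m$ if $m=1$. In item 1 add $\mathsf z$ if $n=1$, and in item 2 add $\mathsf w$. Take a $\Lambda$-adequate model on a finite preorder $(W,\le)$ and a point $r$. We may assume that $r$ is a root.

*The final points.* If $\mathsf m\in\Sigma$, the points of each final cluster agree on $\Lambda$. If $\mathsf g\in\Sigma$, any $\beta\in\Lambda$ that is true throughout one final cluster is true at all final points, by the instance of $\mathsf g$ at $r$.

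Define a set $E$ of final points as follows. If $\mathsf m\notin\Sigma$, take them all. If $\mathsf m\in\Sigma$ and $\mathsf g\notin\Sigma$, take one from each final cluster. If both are in $\Sigma$, take a single one. Put $E(x)=E$ if $\mathsf g\in\Sigma$, and $E(x)=\{e\in E:x\le e\}$ otherwise. For all $x\in W$ and $\beta\in\Lambda$ we then have
$$x\models\blacksquare\beta\quad\text{iff}\quad\beta\text{ is true throughout }E(x).\tag{1}$$

*The new frame.* Let $U$ consist of $E$ and the non-final points. Each $u\in U$ sees all of $E(u)$. In addition, a non-final $u$ sees a non-final $u'$ iff

- $u\le u'$, when neither $\mathsf z$ nor $\mathsf w$ is in $\Sigma$;
- $u=u'$ or $u\le u'\not\le u$, when $\mathsf z\in\Sigma$;
- $u=u'$, when $\mathsf w\in\Sigma$.

This is a preorder in which every point generates a standard frame. We check that the inclusion of $U$ in $W$ is a $\Lambda$-copy.

If $u\models\Box\beta$, then $\beta$ is true at all new successors of $u$, by (1). Suppose that $u\not\models\Box\beta$. If $\beta$ fails at $u$ or in $E(u)$, we have a witness. Otherwise $u\models\beta\wedge\blacksquare\beta$, so $u$ and all old successors refuting $\beta$ are non-final. Under $\mathsf w$ this is impossible. If neither $\mathsf z$ nor $\mathsf w$ is in $\Sigma$, any old witness will do. Under $\mathsf z$, some $u'\ge u$ satisfies $\neg\beta\wedge\Box(\beta\to\Box\beta)$. Since $u$ refutes $\beta\to\Box\beta$, we have $u'\not\le u$, so $u$ still sees $u'$.

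Finally, $r$ either lies in $U$ or agrees on $\Lambda$ with a point of $E$. Theorem 1 now applies. ∎

**Example 1.** The tables can be small. For Grz, take the four values
$$\mathbf T:\Box p,\qquad\mathbf t:p\wedge\neg\Box p,\qquad\mathbf f:\neg p\wedge\Box(p\to\Box p),\qquad\mathbf f':\neg p\wedge\neg\Box(p\to\Box p),$$
with $\mathbf T,\mathbf t$ designated. Let $\tilde\bot$ and $\tilde\to$ return all values with the classically correct designation. Let $\tilde\Box$ send $\mathbf T$ to $\{\mathbf T\}$ and the other values to $\{\mathbf f,\mathbf f'\}$. Restrict $\Rightarrow$ only by $\mathbf T\Rightarrow\mathbf T$ and $\mathbf f\Rightarrow\mathbf T,\mathbf f$. The only dependency is $\mathbf t\rightsquigarrow\{\mathbf f\}$.

Conditions (C1)–(C4) hold in Grz. Since $\mathbf f\not\Rightarrow\mathbf t$, a support of $v$ never sees $v$. So the reflexive closure of the strict part of $R$ turns the surviving rows into a partially ordered model in which truth coincides with designation. Together with Lemma 1, this shows that the table decides Grz.

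In the three remaining cases, the multifunction for implication does part of the work.

**Lemma 3.** *The logics in item 3 of Theorem 5 have tables.*

*Proof.* In their standard frames, the root cluster has at most two points and every other point sees only itself. Hence
$$\mathrm{mix}(p):=\Diamond(p\wedge\Diamond\neg p)\wedge\Diamond(\neg p\wedge\Diamond p)$$
is true at $x$ iff $p$ takes both truth values in the cluster of $x$. So $\bigcirc p:=\neg(p\leftrightarrow\mathrm{mix}(p))$ says that $p$ is true at the other point of the cluster, or at $x$ itself if there is no other. The following are therefore theorems:
$$\bigcirc(p\to q)\leftrightarrow(\bigcirc p\to\bigcirc q),\qquad\neg{\bigcirc}\bot,\qquad\bigcirc\Box p\leftrightarrow\Box p,\qquad\Box p\leftrightarrow p\wedge\bigcirc p\wedge\blacksquare p.$$
For the shapes LP₂ and LS, let $\Sigma$ consist of these formulas and $\mathsf m$, together with $\mathsf g$ for LS.

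Given a $\Lambda$-adequate model on a finite preorder with root $r$, form $E$ as in Lemma 2, and place a new cluster $\{r_0,r_1\}$ below it. This is a standard frame. Points of $E$ keep their valuation, and so agree on $\Lambda$ with their originals. Make a variable $q$ true at $r_0$ iff $r\models q$, and at $r_1$ iff $r\models\bigcirc q$.

By induction on $\beta\in\Lambda$, we have $r_0\models\beta$ iff $r\models\beta$, and $r_1\models\beta$ iff $r\models\bigcirc\beta$. The Boolean steps use the first two formulas. For the modal step, (1) and the induction hypothesis show that $\Box\beta$ is true at $r_i$ iff $r\models\beta\wedge\bigcirc\beta\wedge\blacksquare\beta$. By the last two formulas, this is equivalent to each of $r\models\Box\beta$ and $r\models\bigcirc\Box\beta$.

For $\Gamma(\mathrm{Cl},2,0)$, omit $\mathsf m$, the conjunct $\blacksquare p$ and the set $E$. In all three logics, each combination of truth values for $p$ and $\bigcirc p$ is consistent, so the table of Theorem 1 has no empty entry. ∎

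### 4.2 Four Obstructions

A table examines at most three columns at a time. It therefore cannot reject a model in which each of those triples, taken on its own, could have come from a frame for the logic.

The *type* of a set $A$ at a point $x$ of a frame is the set of unary formulas true at $x$ when $p$ denotes $A$. A pair $(A,B)$ of subsets of a frame is *$L$-like at $x$* if there are a point $x'$ and subsets $A',B'$ of an $L$-frame such that $A,B,A\cap B$ have the same types at $x$ as $A',B',A'\cap B'$ have at $x'$. It is *$L$-like* if this is so at every point. We write $|\beta|$ for the set of points at which $\beta$ is true.

**Lemma 4 (Imitation).** *Let $L$ have a table. Let $\Delta$ be a finite set of formulas built from variables by $\neg,\wedge,\Box$, and true at a point of a finite model. Suppose that $(|\beta|,|\beta|)$ is $L$-like for each formula $\beta$ in their construction, and that $(|\beta|,|\gamma|)$ is $L$-like for each conjunction $\beta\wedge\gamma$ in it. Then $\Delta$ is $L$-consistent.*

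*Proof.* Let $\Lambda=\mathrm{Sub}(\Delta\cup\{\bot\})$, with abbreviations expanded. The type of a set determines the types of its complement and of $\varnothing$. So the type of every member of $\Lambda$, at every point, occurs in an $L$-frame.

An implication in $\Lambda$ is either some $\beta\to\bot$, or the formula $\beta\to\neg\gamma$ inside a conjunction. In both cases, the types of its antecedent, its consequent and itself are those of $p$, $q$, $p\to q$ at a point of an $L$-frame. Thus the model is $\Lambda$-adequate for every set of local theorems of $L$. By Theorem 1, $\Delta\nvdash_L\bot$. ∎

The *status* of a subset of a non-empty set is *empty*, *full* or *mixed*, with the obvious meanings.

**Lemma 5 (Two points suffice).** *For any subsets $A,B$ of a non-empty set there are $A',B'\subseteq\{0,1\}$ such that $A',B',A'\cap B'$ have the same statuses as $A,B,A\cap B$.*

*Proof.* If $A$ or $B$ is not mixed, their statuses determine that of $A\cap B$. If both are mixed, take $A'=\{0\}$, and take $B'=\{1\}$ or $B'=\{0\}$ according as $A\cap B$ is empty or mixed. ∎

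**Lemma 6.** *The nineteen logics of Theorem 4 that are not listed in Theorem 5 have no table.*

*Proof.* Let $L=\Gamma(S,m,n)$ be one of them. In each case we find a set $\Delta$ that satisfies the hypotheses on $\Delta$ in Lemma 4 but is unsatisfiable on the standard frames of $L$. We write $[k_1,\dots,k_s]$ for a chain of clusters of these sizes, from the bottom up. The *$k$-fork* is a root below $k$ final singletons.

**(a) $S=\mathrm{LV}$ (five logics).** Every pair $(A,B)$ in the 3-fork is $L$-like. At a final point this is clear. At the root, use the 2-fork: keep the memberships of the root, and apply Lemma 5 to the final points. For each of the three sets, the two roots are then bisimilar.

The set $\{\Diamond\Box(p\wedge q),\ \Diamond\Box(p\wedge\neg q),\ \Diamond\Box\neg p\}$ is satisfiable on the 3-fork, and requires three final clusters.

**(b) $m=2$ and $S\notin\{\mathrm{LV},\mathrm{Cl}\}$ (eight logics).** Every pair in $[3]$ is $L$-like. Given a point $x$, use the standard frame $[1,2]$. Give its root the memberships of $x$, and fill its final cluster by Lemma 5. For each of the three sets, every point of both frames sees the same truth values. So relating points with equal truth value is a bisimulation.

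The set $\{\Box\Diamond(p\wedge q),\ \Box\Diamond(p\wedge\neg q),\ \Box\Diamond\neg p\}$ is satisfiable on $[3]$, and requires a final cluster with at least three points.

**(c) $n=2$, $m\ne2$ and $S\in\{\mathrm{Int},\mathrm{KC}\}$ (four logics).** Every pair in $[3,1]$ is $L$-like. At the top point this is clear. At any other point, argue as in (b) with the standard frame $[1,2,1]$, keeping the memberships of the top point. The bisimulation relates the two top points, and relates other points when their truth values are equal.

With indices modulo 3, let
$$\Delta=\{p_0,\ \blacksquare\neg p_0\}\cup\{\Box(p_i\to\neg p_{i+1}\wedge\Diamond p_{i+1}):i=0,1,2\}.$$
This set is satisfiable on $[3,1]$. If it is true at a point $x$ of a finite preorder, take a maximal cluster above $x$ in which some $p_i$ is true. That cluster contains three distinct points satisfying $p_0,p_1,p_2$. It is not final, because $x\models\blacksquare\neg p_0$. So the frame is not standard.

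**(d) $(m,n)=(1,\omega)$ and $S\in\{\mathrm{LP}_2,\mathrm{LS}\}$ (two logics).** Let
$$\Delta=\{\Diamond p_1,\ \Diamond p_2,\ \Diamond q,\ \Box\Diamond\neg q,\ \Box\neg((\Diamond p_1\wedge q)\wedge(\Diamond p_2\wedge q))\}.$$
Suppose that $\Delta$ is true at a point $x$ of a standard frame, and take $y\ge x$ with $y\models q$. Since $y\models\Diamond\neg q$, the point $y$ is not final. As the height is at most 2, $x$ and $y$ lie in the same cluster. Hence $y\models\Diamond p_1\wedge\Diamond p_2$, contradicting the last member of $\Delta$.

Now let $W$ consist of a root $r$, two incomparable clusters $C_i=\{y_i,y_i'\}$ above it, and a top point $e$. Put $|p_i|=\{y_i\}$ and $|q|=\{y_1,y_2\}$. Then $\Delta$ is true at $r$. Up to complement, the sets that occur in its construction are
$$\varnothing,\qquad\{y_i\},\qquad\{y_1,y_2\},\qquad\{r\}\cup C_i,\qquad W\setminus\{e\}.$$
Every point other than $r$ generates a standard frame, so only $r$ needs attention. We compare it with the point $0$ of the standard frame $[3,1]$ whose lower cluster is $C=\{0,1,2\}$.

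- The sets $\{r\}\cup C_i$ and $W\setminus\{e\}$ have the same type at $r$ as $C$ has at $0$. In each of these models, the points in the set see both truth values and the other points see only falsity.
- The sets $\{y_i\}$ and $\{y_1,y_2\}$ have the same type at $r$ as $\{1\}$ and $\{2\}$ have at $0$. To see this, divide the points into three kinds: those in the set, those outside it that see it, and the rest. In each model, the first two kinds see all three kinds, and the third sees only its own. Both $r$ and $0$ are of the second kind.

The conjunctions give the pairs $(\{r\}\cup C_i,\{y_1,y_2\})$, with intersection $\{y_i\}$, and $(\{y_1\},\{y_2\})$, with empty intersection. They are imitated by $(C,\{1\})$ and $(\{1\},\{2\})$, respectively. ∎

*Proof of Theorem 5.* Lemmas 2 and 3 give the seventeen tables. By Theorems 2 and 4, any other extension of S4 with a table would be among the nineteen logics excluded by Lemma 6. ∎

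## 5 Tables without Frames

Every logic for which we have built a table so far is Kripke complete. We now show that completeness does not follow from the format. Let $\mathrm I$ be the logic axiomatized over K by
$$\Box(\Box p\to\Box\Box p),\qquad\Box(\Box(\Box p\to p)\to\Box p),\qquad\Box\Diamond\top\to\Box(\Box p\to p).$$
This is a variant of van Benthem's incomplete logic [3], and the argument for incompleteness is his. To obtain the table we use the device of adding tails to a finite model, which goes back to Solovay [22].

**Theorem 6 (Incompleteness).** *The logic $\mathrm I$ has a table and is Kripke incomplete.*

*Proof.* The axioms are valid on a single irreflexive point, so $\mathrm I$ is consistent. We show that they form a basis. Take a finite $\Lambda$-adequate model on $(W,R)$ and a point $r$. Let $W^+$ be the set of points that have a predecessor, and put
$$T(x)=\{\beta\in\Lambda:x\models\beta\},\qquad N(x)=\{\beta\in\Lambda:x\models\Box\beta\}.$$
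On $W^+$, let $x\prec y$ iff $N(x)\subsetneq N(y)$ and $N(x)\subseteq T(y)$. This is a strict partial order.

If $x\in W^+$ and $\beta\in\Lambda\setminus N(x)$, the second axiom gives $y\in R[x]$ with $\beta\in N(y)\setminus T(y)$. The first axiom gives $N(x)\subseteq N(y)$, so $x\prec y$. Thus the inclusion of $(W^+,\prec)$ in the model is a $\Lambda$-copy. We extend it by a fresh copy $r'$ of $r$.

*Case 1: $r$ sees a point $e$ without successors.* Let $r'$ see exactly $R[r]$. Since $N(e)=\Lambda$, the point $e$ has no $\prec$-successor, and so $r'\not\models\Box\Diamond\top$.

*Case 2: $r\models\Box\Diamond\top$.* By the third axiom, $N(y)\subseteq T(y)$ for all $y\in R[r]$. For each such $y$, put $y_0=y$ and add fresh copies $y_i$ for $1\le i\le\omega$. Let $y_i$ see all $y_j$ with $j<i$, and all $\prec$-successors of $y$. Let $r'$ see exactly the points $y_\omega$. The inclusion $N(y)\subseteq T(y)$ ensures that we still have a $\Lambda$-copy.

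Every formula $\gamma$ has the same truth value at $y_\omega$ as at all sufficiently large finite $y_i$. This follows by induction on $\gamma$, since the successor set of $y_\omega$ is the increasing union of those of the $y_i$. If $y_\omega\models\Box\gamma$, then $\gamma$ is true at all finite $y_i$, and hence at $y_\omega$. So $r'\models\Box(\Box\gamma\to\gamma)$ for all $\gamma$.

In both cases, the points other than $r'$ form a transitive, conversely well-founded generated subframe. Therefore all substitution instances of the first two axioms hold in the new model. Those of the third are true at $r'$, as just shown. They are also true at every other point, since it either has no successor or sees a point without successors. So all theorems of $\mathrm I$ hold in the new model, and Theorem 1 gives a table.

For incompleteness, consider a tail $y_0,y_1,\dots,y_\omega$ in which $y_i$ sees exactly the $y_j$ with $j<i$. Add a root that sees only $y_\omega$, and make all variables false. The preceding two paragraphs show that all theorems of $\mathrm I$ hold in this model. Its root refutes $\Box\Diamond\top\to\Box\bot$, which is therefore not a theorem.

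Yet this formula is valid on every $\mathrm I$-frame. Suppose that $x\models\Box\Diamond\top$ and $xRy$ in such a frame, and make $p$ false exactly at $y$. Then $\Box p\to p$ is true at every point, at $y$ by the third axiom. The second axiom gives $y\models\Box p$, and hence $y\models p$, a contradiction. ∎

The surviving rows of this table still form a Kripke model. But a row that designates $\Box\Diamond\top\wedge\Diamond\top$ cannot be realized on any frame for the logic.

## 6 Concluding Remarks

We have determined how far truth tables with modally characterized values reach above S4. Interpolation is necessary but not sufficient, and the four obstructions of Lemma 6 account for the whole difference. The method also covers all the Horn axioms $\mathsf h_{a,b}$, and at least one logic that Kripke frames do not characterize.

Our classification uses Maksimova's theorem, and we do not have a counterpart above K4 or KTB. We also do not know whether every extension of K4 with a table is Kripke complete. Finally, the logics of frame classes defined by a universal Horn sentence are decidable [17], and it is natural to ask whether Theorem 3 extends to all of them.

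## A Detailed Proofs

*Proof of Theorem 3.* Case 2 below follows Gabbay's treatment of $\Box p\to\Box^bp$ [6]. The collapse in Case 4 is of the kind studied by Hemaspaandra and Schnoor [9].

Let $L$ be the logic in question. A frame *satisfies $(a,b)$* if $oR^ax$ and $oR^by$ imply $xRy$. Composing relations from left to right, this says $R^{-a}R^b\subseteq R$. By [16], $L$ is sound and complete for the frames that satisfy all pairs in $H$ and, if $\mathsf d$ is present, are serial. We discard the trivial pair $(0,1)$. If $\mathsf d$ is present, we add $\Diamond\top$ to the basis; all the constructions below preserve seriality. In each case, $(W,R)$ is the frame of a finite $\Lambda$-adequate model and $r\in W$.

**Case 1: $H\subseteq\{(0,0),(1,0)\}$.** Take the axioms as basis. Close $R$ under reflexivity, symmetry or both, as required. For every added pair $(x,y)$ and every $\beta\in\Lambda$, an instance of an axiom shows that $x\models\Box\beta$ implies $y\models\beta$. So the identity is a $\Lambda$-copy.

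**Case 2: all pairs have $a=0$, and some has $b\ge2$.** If $(0,0)\in H$, then $L=\mathrm{S4}$, and we may assume that $H=\{(0,0),(0,2)\}$.

Let $M\subseteq\mathbb N$ be the additive monoid generated by the numbers $b-1$ with $(0,b)\in H$ and $b\ge2$. Finitely many of these numbers generate it. Take their axioms as basis, with $\mathsf h_{0,0}$ if present. Since $\mathsf h_{0,b}$ is $\Box p\to\Box^{b-1}\Box p$, the truth of $\Box\beta$ propagates along $R^k$ for all $k\in M$ and $\beta\in\Lambda$. Let $Q=\bigcup_{k\in M}R^{k+1}$, made reflexive if $(0,0)\in H$. Then $(W,Q)$ satisfies $H$, and the identity is a $\Lambda$-copy.

**Case 3: $H\neq\varnothing$ and all pairs have $b=a+1$.** Let $a\ge1$ be least with $(a,a+1)\in H$, and take $\mathsf h_{a,a+1}$ as basis. Its instances say that the points of each set $R^a[o]$ agree on $\Box\beta$ for all $\beta\in\Lambda$.

Unravel the model from $r$ to depth $a$, obtaining levels $Y_0,\dots,Y_a$. For $j\ge a$, if $Y_j$ is non-empty, choose the original $y$ of one of its points. Let $Y_{j+1}$ be a fresh copy of $R[y]$, and let every point of $Y_j$ see all of it. For each $j\ge a$, the originals of $Y_j$ lie in a single set $R^a[o]$, and so agree on the formulas $\Box\beta$. Hence the map to originals is a $\Lambda$-copy. The new frame satisfies $(a',a'+1)$ for all $a'\ge a$.

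**Case 4: none of the above.** Then $H$ contains a pair with $a\ge1$ and a pair with $b\ne a+1$.

*Step 1.* All $L$-frames satisfy a fixed pair $(a,b)\ne(1,0)$ with $a\ge1$. If $H$ contains no such pair, then it contains $(1,0)$ and some $(0,b')$ with $b'\ge2$, and symmetry gives $(1,b'-1)$.

For a frame $F$, let $F_k$ be the generated subframe on the endpoints of paths of length $k$. Say that a pair holds *eventually* if, for some $k$, it is satisfied by $F_k$ for all $L$-frames $F$. If $(i+1,j+1)$ holds eventually, so does $(i,j)$, since each point of $F_{k+1}$ has a predecessor in $F_k$. We show that $(1,2)$ holds eventually.

- Let $b>a$ and $c=b-a$. Then $(1,c+1)$ and $(0,c)$ hold eventually. They give $R^{-c}R^{c+1}\subseteq R^{-1}R^{c+1}\subseteq R$, which is $(c,c+1)$.
- Let $b\le a$, $a\ge2$ and $c=a-b$. Then $(c,0)$, that is, $R^c\subseteq R^{-1}$, holds eventually. It gives $R^{-(a-1)}R^a\subseteq R^{-a}R^b\subseteq R$, which is $(a-1,a)$.
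- Let $a=b=1$. If $oRx$ and $oRzRy$, then $zRx$, and hence $xRy$. This is $(1,2)$.

In the first two cases, we reach $(1,2)$ by lowering both indices. Fix $k$ such that $F_k$ satisfies $(1,2)$ for all $L$-frames $F$.

*Step 2.* We show that there are only finitely many unary formulas up to equivalence in $L$. Let $o\in F_k$ and $Y_j=R^j[o]$. By $(1,2)$ and induction on $j$, every point of $Y_j$ has successor set exactly $Y_{j+1}$.

Now fix $(a,b)\in H$ with $b\ne a+1$. If $Y_{\max(a,b)}\neq\varnothing$, then $\varnothing\ne Y_b\subseteq Y_{a+1}$, whence $Y_{b+1}=Y_{a+2}$. So the sequence $(Y_j)$ is empty from a fixed index on, or periodic from a fixed index on with a fixed period. There are therefore finitely many possibilities for the sequence of statuses of $|p|\cap Y_j$ in $Y_j$, where we also record which $Y_j$ are empty. This sequence determines the one-variable model at $o$ up to bisimulation. Thus only finitely many types occur at points of the subframes $F_k$.

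The type at a point of $F_j$ is determined by the truth value of $p$ there and by the set of types at its successors, which lie in $F_{j+1}$. Descending to $F_0=F$, we find that only finitely many types occur in $L$-frames. The claim follows by completeness.

*Step 3.* Choose a representative of each equivalence class of unary formulas, including $p,\bot,\top$. Take as basis all theorems $(\varphi\to\varphi')\leftrightarrow\varphi''$ and $\Box\varphi\leftrightarrow\varphi'$ between representatives. Let $\mu$ be unary with representative $\varphi$, and let $\beta\in\Lambda$. By induction on $\mu$, the formula $\mu(\beta)\leftrightarrow\varphi(\beta)$ holds in every $\Lambda$-adequate model. So $\mu(\beta)$ holds there for *every* unary theorem $\mu$.

Unravel the model from $r$ into a tree, and let $Q$ be the least extension of the tree relation that satisfies $H$. It remains to show that the identity is a $\Lambda$-copy. Suppose not. Then $xQy$, $x\models\Box\beta$ and $y\not\models\beta$ for some $x,y$ and some $\beta\in\Lambda$. The pair $(x,y)$ is derived from the edges of a finite subtree $T_0$ that contains $r$, $x$ and $y$.

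For $u\in T_0$, let $\delta_u$ be the conjunction of the formulas $\Diamond\delta_{u'}$ for the children $u'$ of $u$ in $T_0$, together with $\Box p$ if $u=x$ and $\neg p$ if $u=y$. If $\delta_r$ were satisfiable on an $L$-frame, there would be an edge-preserving map $g$ from $T_0$ to that frame with $g(x)\models\Box p$ and $g(y)\not\models p$. The derivation of $(x,y)$ would show that $g(x)$ sees $g(y)$, which is impossible. So $\neg\delta_r$ is a unary theorem of $L$. But $\delta_r(\beta)$ is true at $r$, a contradiction.

In every case we have a basis of unary formulas, and Theorem 1 gives the table. ∎
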